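# A Short Soundness Proof for the Core Calculus of Liquid Resource Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the soundness theorem for the core calculus of *liquid resource types*, due to Knoth, Wang, Reynolds, Hoffmann, and Polikarpova. The theorem concerns a well-typed program started with at least the resources named in its typing judgment. Such a program either runs forever or returns a value that satisfies its refinements and whose potential is covered by the remaining resources. We treat the whole core calculus, read with three conventions that the original leaves implicit: judgments are well formed, each constructor has one fixed measure, and annotations are multiplied only where the product exists. The original proof rebuilds a typing derivation after every step of evaluation. We instead assign a potential to each closure. Subtyping then becomes an inequality, sharing becomes addition, and soundness needs only one induction on typing derivations.

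## 1 Introduction

The argument behind the potential method [3] fits in a sentence: if the potential before each operation pays for the operation and for the potential after it, then the initial potential pays for everything. Type systems for automatic amortized resource analysis (AARA) [4] turn this argument into typing rules. Their soundness proofs, however, can be much longer than the argument they formalize.

**Liquid resource types.** Knoth et al. [1] combine AARA with refinement types. Their core calculus has value-dependent potentials, user-defined datatypes, dependent function types with multiplicities, polymorphic recursion, and costs of either sign. They prove it sound by progress and preservation. The proof takes eighteen lemmas, propositions, and theorems, most of them established by induction on typing derivations. *Can we prove the same theorem directly by the potential method?*

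**Challenge: Closures hide potential.** The potential function of [1] sees what is stored in data, but not what a closure has captured. Only the closure's typing derivation records that amount. The original proof therefore carries derivations through the computation, splitting and recombining them at each substitution.

**Potentials for closures.** We measure a closure by its behavior. Its *price* is the least amount that, together with the potential of any argument, pays for one call and for the potential of the result. If the closure may be called $m$ times, its potential is $m$ times its price. This adapts Hofmann's definition of the size of a function [5].

**Recursion via finite unrolling.** The theorem can fail only on a finite run, and a finite run unfolds recursion only to a finite depth. We can therefore bound the depth in advance, a standard device [7, 8], and the potentials need no step index.

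**Contributions.** This paper provides:

1. An interpretation of each type of the core calculus as a single potential function, under which subtyping, sharing, and multiplication are $\ge$, $+$, and scalar multiplication.
2. A self-contained proof of the soundness theorem of [1], covering all of its typing rules. We assume well-formed judgments, fixed constructor measures, and defined products of annotations (conventions C1–C3 in Section 3.2). We use no lemma of [1].

## 2 Overview

### 2.1 Background: Consistency

The soundness theorem ends with a value that is *consistent* with its type: the refinements hold, and the remaining resources cover its potential. Consider

$$w=\lambda(y.\,\mathsf{tick}(1,y)),\qquad R_m=m\cdot(y:\mathsf{unit}\to\mathsf{unit}).$$

The type $R_m$ permits $m$ calls, and two units of free potential suffice to give $w$ the type $R_2$. Yet the potential of $w$ at $R_2$, as defined in [1], is zero. So $w$ is consistent with $R_2$ even when no resources remain, although calling it would then get stuck. Consistency is too weak to be an induction hypothesis.

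### 2.2 Our Contribution: One Potential Function per Type

The price of $w$ is $1$, so we give it potential $m$ at $R_m$. Sharing $R_2$ into two copies of $R_1$ is now the equation $2=1+1$. At $R_\infty$ the potential is infinite, since no finite budget pays for unlimited calls.

The same function also checks refinements, as in quantitative Hoare logic [6]. A value that violates its type receives the potential $\mathsf{bad}$, which exceeds all others. We keep $\mathsf{bad}$ distinct from $\infty$ because of multiplicity zero. A closure that is never called needs no potential, so $0\cdot\infty=0$. A value of type $0\cdot\alpha$ must still satisfy the refinement that instantiates $\alpha$, so $0\cdot\mathsf{bad}=\mathsf{bad}$.

A typing judgment then says that the potential of the context pays for the evaluation and for the potential of the result. We verify this reading rule by rule.

## 3 Technical Details

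Sections 3.1–3.3 restate the definitions of [1]. Sections 3.4 and 3.5 contain the proof.

### 3.1 Setting the Stage: The Core Language

**Syntax.** Simple atoms, atoms, and expressions are as follows, where $c\in\mathbb Z$.

$$
\begin{aligned}
a&::=x\mid \bar n\mid\mathsf{true}\mid\mathsf{false}\mid\mathsf{triv}\mid\mathsf{pair}(a_1,a_2)\mid C(a_0,\langle a_1,\dots,a_k\rangle)\\
\hat a&::=a\mid\lambda(x.e)\mid\mathsf{fix}(f.x.e)\\
e&::=\hat a\mid\mathsf{if}(a,e_1,e_2)\mid\mathsf{matp}(a,x_1.x_2.e)\mid\mathsf{matd}\big(a,\overrightarrow{C_j(x_0,\langle\vec x\rangle).e_j}\big)\\
&\quad\mid\mathsf{app}(\hat a_1,\hat a_2)\mid\mathsf{let}(e_1,x.e_2)\mid\mathsf{impossible}\mid\mathsf{tick}(c,e)
\end{aligned}
$$

*Values* $u,v,w\in\mathsf{Val}$ are the closed terms built from literals and abstractions by pairs and constructors. Bound variables are always chosen fresh.

**Semantics.** The redex $\mathsf{tick}(c,e)$ contracts to $e$ at cost $c$. The other contractions have cost $0$:

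$$
\begin{aligned}
\mathsf{if}(\mathsf{true},e_1,e_2)&\to e_1\\
\mathsf{if}(\mathsf{false},e_1,e_2)&\to e_2\\
\mathsf{matp}(\mathsf{pair}(v_1,v_2),x_1.x_2.e)&\to[v_1,v_2/x_1,x_2]e\\
\mathsf{matd}(C_j(v_0,\langle\vec v\rangle),\dots)&\to[v_0,\vec v/x_0,\vec x]e_j\\
\mathsf{let}(v,x.e)&\to[v/x]e\\
\mathsf{app}(\lambda(x.e),v)&\to[v/x]e\\
\mathsf{app}(\mathsf{fix}(f.x.e),v)&\to[\mathsf{fix}(f.x.e),v/f,x]e
\end{aligned}
$$

A configuration $\langle e,p\rangle$ has $p\in\mathbb N$ available resources. It steps to $\langle e',p-c\rangle$ if $e$ contracts to $e'$ at cost $c\le p$. A step of $e_1$ also gives a step of $\mathsf{let}(e_1,x.e_2)$. The resulting relation $\mapsto$ is deterministic. A configuration with no successor is *halted*.

### 3.2 Types and Refinements

**Refinements.** Refinements $\psi,\phi,\theta$ are simply typed terms over Boolean logic, quantifiers, and linear arithmetic. Their sorts are

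$$\Delta::=\mathbb B\mid\mathbb N\mid\mathbb U\mid\delta_\alpha\mid\Delta\times\Delta\mid\Delta\Rightarrow\Delta.$$

We need only their usual set-theoretic meaning, and we identify a sort with its set of elements. The order $\sqsubseteq$ is $\le$ on $\mathbb N$, equality on the other basic sorts, and pointwise on products and functions. The relation $\theta=\theta_1\oplus\theta_2$ is addition on $\mathbb N$, false on the other basic sorts, and pointwise on products and functions.

The *interpretation* $\mathcal I(a)$ of a simple atom is a refinement. It maps variables, literals, and pairs to their logical counterparts. On a constructor it applies that constructor's *measure*:

$$\mathcal I(C(a_0,\langle a_1,\dots,a_k\rangle))=\mu_C(\mathcal I(a_0))(\mathcal I(a_1),\dots,\mathcal I(a_k)).$$

**Types.** With multiplicities $m,\ell\in\mathbb N\cup\{\infty\}$, the types are

$$
\begin{aligned}
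B&::=\mathsf{nat}\mid\mathsf{bool}\mid\mathsf{unit}\mid B_1\times B_2\mid D^\theta\mid m\cdot\alpha &\qquad T&::=R^\phi\\
R&::=\{B\mid\psi\}\mid m\cdot(x:T_x\to T)& S&::=T\mid\forall\alpha.S.
\end{aligned}
$$

The letter $X$ ranges over all four classes, and $U$ over the *scalar* types $\{B\mid\psi\}^\phi$. In a scalar type, $\psi$ and $\phi$ refer to the inhabitant as $\nu$. An omitted refinement is true, and an omitted potential is zero.

A datatype $D$ has constructors $C_j$, each with a scalar content type $T_j$ and $k_j$ children. We write $D[\vec T]$ to display the content types. It also has refinement-level functions $\pi_j$ and $\lhd_{j,i}$. A $C_j$-node with content $y$ and annotation $\theta$ stores $\pi_j(y)(\theta)\in\mathbb N$ units of potential, and its $i$-th child has annotation $\lhd_{j,i}(y)(\theta)$.

The six forms of base type have, in order, the sorts $\mathbb N$, $\mathbb B$, $\mathbb U$, the product sort, the result sort of the measures of $D$, and $\delta_\alpha$. Only program variables of scalar type may occur in refinements.

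**Contexts.** A context $\Gamma$ lists bindings $x:S$, sorted refinement variables, type variables, path constraints $\psi$, and free potentials $\phi$. The refinement $\Phi(\Gamma)$ is the sum of the free potentials and of $[x/\nu]\phi$ for each binding $x:R^\phi$. The context $|\Gamma|$ is $\Gamma$ with these potentials removed.

*Validity*, $\Gamma\models\psi$, quantifies over all choices of sorts for the $\delta_\alpha$ and all well-sorted assignments to the variables. It says that $\psi$ holds whenever the path constraints and the outermost refinements of the scalar bindings do.

**Subtyping, sharing, and multiplication.** Figure 1 defines $\Gamma\vdash X<:X'$, the sharing judgment $\Gamma\vdash X\curlyvee X_1\mid X_2$, and $\ell\times X$. Related types have the same form, and their components carry the corresponding primes or subscripts. Components not mentioned are identical.

| $X$ | $X<:X'$ requires | $X\curlyvee X_1\mid X_2$ requires | $\ell\times X$ |
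|---|---|---|---|
| $\mathsf{nat},\mathsf{bool},\mathsf{unit}$ | nothing | nothing | $X$ |
| product | componentwise | componentwise | componentwise |
| $m\cdot\alpha$ | $m\ge m'$ | $m=m_1+m_2$ | $(\ell m)\cdot\alpha$ |
| $D[\vec T]^\theta$ | $\vec T<:\vec T'$; $\ \Gamma\models\theta'\sqsubseteq\theta$ | $\vec T\curlyvee\vec T_1\mid\vec T_2$; $\ \Gamma\models\theta=\theta_1\oplus\theta_2$ | $D[\ell\times\vec T]^{\ell\times\theta}$ |
| $\{B\mid\psi\}$ | $B<:B'$; $\ \Gamma,\nu:B\models\psi\Rightarrow\psi'$ | $B\curlyvee B_1\mid B_2$ | $\{\ell\times B\mid\psi\}$ |
| $m\cdot(x:T_x\to T)$ | $m\ge m'$; $\ T_x'<:T_x$; $\ \Gamma,x:T_x'\vdash T<:T'$ | $m=m_1+m_2$ | $(\ell m)\cdot(x:T_x\to T)$ |
| $R^\phi$ | $R<:R'$; $\ \Gamma,\nu:R\models\phi\ge\phi'$ | $R\curlyvee R_1\mid R_2$; $\ \Gamma,\nu:R\models\phi=\phi_1+\phi_2$ | $(\ell\times R)^{\ell\times\phi}$ |
| $\forall\alpha.S$ | (no rule) | $X_1=X_2=X$; $\ \Gamma,\alpha\vdash S\curlyvee S\mid S$ | (none) |

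*Figure 1. Subtyping, sharing, and multiplication.*

Context sharing $\Gamma\curlyvee\Gamma_1\mid\Gamma_2$ shares each binding and splits each free potential by a valid equation $\phi=\phi_1+\phi_2$, in both cases under the preceding entries. It copies all other entries. The context $\ell\times\Gamma$ multiplies the free potentials and the monomorphic bindings.

**Type substitution.** The substitution $[U/\alpha]$ replaces $m\cdot\alpha$ by $m\times U$, and $\delta_\alpha$ by the sort of $U$. It is structural elsewhere, except that nested annotations are flattened:

$$
\begin{gathered}
\{\{B\mid\psi'\}^{\phi}\mid\psi\}=\{B\mid\psi\wedge\psi'\}^{\phi},\qquad (R^{\phi'})^\phi=R^{\phi+\phi'},\\
\{B_1\mid\psi_1\}^{\phi_1}\times\{B_2\mid\psi_2\}^{\phi_2}=\{B_1\times B_2\mid\psi_1^*\wedge\psi_2^*\}^{\phi_1^*+\phi_2^*}.
\end{gathered}\tag{1}
$$

Here $\psi_i^*=[\nu.i/\nu]\psi_i$, and likewise for $\phi_i^*$.

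**Well-formedness.** A type is well formed in $\Gamma$ if it is well scoped and well sorted, its components are well formed, and it meets two further conditions. A schema $\forall\alpha.S$ must satisfy $\Gamma,\alpha\vdash S\curlyvee S\mid S$. A datatype must satisfy rule Dtype-Index of [1], which unfolds to the following.

> **(D)** It is valid in $\Gamma,y:T_j$ that the maps $\pi_j(y)$ and $\lhd_{j,i}(y)$ preserve $\sqsubseteq$ and $\oplus$.

A context is well formed if each entry is well formed under the preceding ones.

**Conventions.** We make three points of [1] explicit.

- **C1.** The contexts and types in every judgment are well formed. The original proof likewise applies Dtype-Index to any datatype that it meets.
- **C2.** Each constructor $C$ has one fixed measure $\mu_C$, so $\mathcal I(v)$ depends only on the value $v$. The original definition of consistency uses $\mathcal I$ in this way.
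- **C3.** The refinement $\ell\times\theta$ denotes $\ell$ times $\theta$, pointwise on products and functions, with $1\times\theta=\theta$ and $0\cdot\infty=\infty\cdot0=0$. A product that denotes no element of its sort, such as $\infty\times1$ or twice a Boolean, is not a refinement and cannot occur in a derivation.

### 3.3 Typing Rules

Figure 2 lists the rules for $\Gamma\vdash a:B$ and $\Gamma\vdash e::S$. Premises implied by C1 are omitted. Every rule that mentions $\Gamma_1$ and $\Gamma_2$ has the further premise $\Gamma\curlyvee\Gamma_1\mid\Gamma_2$. Tuples are typed as iterated pairs.

| Rule | Premises | Conclusion |
|---|---|---|
| Atom-Var | $\Gamma(x)=\{B\mid\psi\}^\phi$ | $\Gamma\vdash x:B$ |
| Atom-Lit | $a$ is a literal of $B\in\{\mathsf{nat},\mathsf{bool},\mathsf{unit}\}$ | $\Gamma\vdash a:B$ |
| Atom-Pair | $\Gamma_1\vdash a_1:B_1$; $\ \Gamma_2\vdash a_2:B_2$ | $\Gamma\vdash\mathsf{pair}(a_1,a_2):B_1\times B_2$ |
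| Atom-ConsD | $\Gamma_1\vdash a_0::T_j$; $\ \Gamma_2\vdash\langle\vec a\rangle:\prod_iD^{\lhd_{j,i}(\mathcal I(a_0))(\theta)}$ | $\Gamma,\pi_j(\mathcal I(a_0))(\theta)\vdash C_j(a_0,\langle\vec a\rangle):D^\theta$ |
| T-SimpAtom | $\Gamma\vdash a:B$ | $\Gamma\vdash a::\{B\mid\nu=\mathcal I(a)\}$ |
| T-Var | $\Gamma(x)=S$ | $\Gamma\vdash x::S$ |
| T-Imp | $\Gamma\models\bot$ | $\Gamma\vdash\mathsf{impossible}::T$ |
| T-Tick-P | $c\ge0$; $\ \Gamma\vdash e::T$ | $\Gamma,c\vdash\mathsf{tick}(c,e)::T$ |
| T-Tick-N | $c<0$; $\ \Gamma,-c\vdash e::T$ | $\Gamma\vdash\mathsf{tick}(c,e)::T$ |
| T-Cond | $\Gamma\vdash a:\mathsf{bool}$; $\ \Gamma,\mathcal I(a)\vdash e_1::T$; $\ \Gamma,\neg\mathcal I(a)\vdash e_2::T$ | $\Gamma\vdash\mathsf{if}(a,e_1,e_2)::T$ |
| T-MatP | $\Gamma_1\vdash a:B_1\times B_2$; $\ \Gamma_2,x_1:B_1,x_2:B_2,\mathcal I(a)=(x_1,x_2)\vdash e::T$ | $\Gamma\vdash\mathsf{matp}(a,x_1.x_2.e)::T$ |
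| T-MatD | $\Gamma_1\vdash a:D^\theta$; $\ \Gamma_2,\Xi_j\vdash e_j::T$ for all $j$ | $\Gamma\vdash\mathsf{matd}(a,\overrightarrow{C_j(x_0,\langle\vec x\rangle).e_j})::T$ |
| T-Let | $\Gamma_1\vdash e_1::S$; $\ \Gamma_2,x:S\vdash e_2::T$ | $\Gamma\vdash\mathsf{let}(e_1,x.e_2)::T$ |
| T-App | $\Gamma_1\vdash\hat a_1::1\cdot(x:T_x\to T)$; $\ \Gamma_2\vdash\hat a_2::T_x$ | $\Gamma\vdash\mathsf{app}(\hat a_1,\hat a_2)::T$ |
| T-App-SimpAtom | $\Gamma_1\vdash\hat a::1\cdot(x:U\to T)$; $\ \Gamma_2\vdash a::U$ | $\Gamma\vdash\mathsf{app}(\hat a,a)::[\mathcal I(a)/x]T$ |
| T-Abs | $\Gamma,x:T_x\vdash e::T$; $\ \Gamma\curlyvee\Gamma\mid\Gamma$ | $\Gamma\vdash\lambda(x.e)::\infty\cdot(x:T_x\to T)$ |
| T-Abs-Lin | $\Gamma,x:T_x\vdash e::T$ | $m\times\Gamma\vdash\lambda(x.e)::m\cdot(x:T_x\to T)$ |
| T-Fix | $S=\forall\vec\alpha.\,\infty\cdot(x:T_x\to T)$; $\ \Gamma,f:S,\vec\alpha,x:T_x\vdash e::T$; $\ \Gamma\curlyvee\Gamma\mid\Gamma$ | $\Gamma\vdash\mathsf{fix}(f.x.e)::S$ |
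| S-Gen | $\Gamma,\alpha\vdash v::S$ | $\Gamma\vdash v::\forall\alpha.S$ |
| S-Inst | $\Gamma\vdash e::\forall\alpha.S$; $\ U$ well formed in $\Gamma$ | $\Gamma\vdash e::[U/\alpha]S$ |
| S-Subtype | $\Gamma\vdash e::T$; $\ \Gamma\vdash T<:T'$ | $\Gamma\vdash e::T'$ |
| S-Transfer | $\Gamma'\vdash e::S$; $\ \lvert\Gamma\rvert=\lvert\Gamma'\rvert$; $\ \Gamma\models\Phi(\Gamma)=\Phi(\Gamma')$ | $\Gamma\vdash e::S$ |
| S-Relax | $\Gamma\vdash e::R^\phi$ | $\Gamma,\phi'\vdash e::R^{\phi+\phi'}$ |

*Figure 2. Typing rules.* In T-MatD, $\Xi_j$ is

$$x_0:T_j,\quad\big(x_i:D^{\lhd_{j,i}(x_0)(\theta)}\big)_{1\le i\le k_j},\quad\mathcal I(a)=\mathcal I(C_j(x_0,\langle\vec x\rangle)),\quad\pi_j(x_0)(\theta).$$

**Consistency.** Let $V$ map type variables to closed scalar types. Figure 3 defines the condition $\Psi_V(v:X)$ and, for closed $X$, the potential $\Phi(v:X)$. In the datatype row, $\theta_i=\lhd_{j,i}(\mathcal I(v_0))(\theta)$.

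| $v:X$ | $\Psi_V(v:X)$ | $\Phi(v:X)$ |
|---|---|---|
| a literal at its base type | true | $0$ |
| $\mathsf{pair}(v_1,v_2):B_1\times B_2$ | $\bigwedge_i\Psi_V(v_i:B_i)$ | $\sum_i\Phi(v_i:B_i)$ |
| $C_j(v_0,\langle\vec v\rangle):D^\theta$ | $\Psi_V(v_0:T_j)\wedge\bigwedge_{i\ge1}\Psi_V(v_i:D^{\theta_i})$ | $\Phi(v_0:T_j)+\pi_j(\mathcal I(v_0))(\theta)+\sum_{i\ge1}\Phi(v_i:D^{\theta_i})$ |
| $v:m\cdot\alpha$ | $\Psi_V(v:V(\alpha))$ | (not closed) |
| $v:\{B\mid\psi\}$ | $\Psi_V(v:B)\wedge[\mathcal I(v)/\nu]\psi$ | $\Phi(v:B)$ |
| $v:m\cdot(x:T_x\to T)$ | true | $0$ |
| $v:R^\phi$ | $\Psi_V(v:R)$ | $\Phi(v:R)+[\mathcal I(v)/\nu]\phi$ |
| $v:\forall\alpha.S$ | $\Psi_{V[\alpha\mapsto U]}(v:S)$ for all closed $U$ | $0$ |

*Figure 3. The conditions and potential of a value.*

A value $v$ is *consistent with* $p\vdash v::S$ if $\Psi_\emptyset(v:S)$ holds and $\Phi(v:S)\le p$.

Two rows differ in presentation from [1]. Its printed clauses for pairs omit the components, and including them only strengthens the theorem. Its clause for $m\cdot\alpha$ uses $m\times V(\alpha)$, which gives the same condition because $\Psi$ ignores potentials and multiplicities.

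### 3.4 Potentials of Arbitrary Values

**Bounded recursion.** Until the proof of Theorem 3.7, every $\mathsf{fix}$ carries a label $n\in\mathbb N$. Typing and consistency ignore labels. The contraction for $\mathsf{fix}$ is replaced by two contractions of cost $0$:

$$
\begin{aligned}
\mathsf{app}(\mathsf{fix}^{n+1}(f.x.e),v)&\to[\mathsf{fix}^n(f.x.e),v/f,x]e,\\
\mathsf{app}(\mathsf{fix}^{0}(f.x.e),v)&\to\mathsf{app}(\mathsf{fix}^{0}(f.x.e),v).
\end{aligned}
$$

**Amounts.** Potentials lie in the complete chain

$$\mathbb P=\{0<1<2<\dots<\infty<\mathsf{bad}\}.$$

An amount is *finite* if it lies in $\mathbb N$. On $\mathbb N\cup\{\infty\}$, sums and products are the usual ones, with $0\cdot\infty=\infty\cdot0=0$. Any sum or product involving $\mathsf{bad}$ is $\mathsf{bad}$. Both operations are monotone, and

$$(\ell+m)r=\ell r+mr,\qquad m(r+s)=mr+ms,\qquad(\ell m)r=\ell(mr).\tag{2}$$

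Let $\mathsf{chk}(P)$ be $0$ if $P$ holds and $\mathsf{bad}$ otherwise. A check is unchanged by doubling or by multiplication with any $m$, and $\mathsf{chk}(P\wedge P')=\mathsf{chk}(P)+\mathsf{chk}(P')$.

**Triples.** Let $r\in\mathbb N$, let $e$ be closed, and let $Q:\mathsf{Val}\to\mathbb P$. We write $\{r\}\,e\,\{Q\}$ for the following statement:

> For every $d\in\mathbb N$, if $\langle e,r+d\rangle\mapsto^*\langle e',p'\rangle$ and the latter is halted, then $e'$ is a value and $Q(e')+d\le p'$.

**Lemma 3.1 (Triples).**

- **(H1)** $\{r\}\,v\,\{Q\}$ holds if and only if $Q(v)\le r$.
- **(H2)** If $\{r\}\,e\,\{Q\}$, $c\in\mathbb N$, $r'\ge r+c$, and $Q'\le Q+c$, then $\{r'\}\,e\,\{Q'\}$.
- **(H3)** If $e$ contracts to $e'$ at cost $c\le r$ and $\{r-c\}\,e'\,\{Q\}$, then $\{r\}\,e\,\{Q\}$.
- **(H4)** If $\{r\}\,e_1\,\{Q\}$, and $\{Q(v)\}\,[v/x]e_2\,\{Q'\}$ whenever $Q(v)$ is finite, then $\{r\}\,\mathsf{let}(e_1,x.e_2)\,\{Q'\}$.

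*Proof.* (H1) holds because values are halted. For (H2), apply the hypothesis with surplus $r'-r+d\ge c+d$. For (H3), the configuration $\langle e,r+d\rangle$ has the unique successor $\langle e',r-c+d\rangle$.

For (H4), a halting run of the let-expression from $r+d$ begins with a halting run of $e_1$. That run ends in some $\langle v,Q(v)+d'\rangle$ with $d'\ge d$. The let-expression then steps to $\langle[v/x]e_2,Q(v)+d'\rangle$, where the second hypothesis applies. ∎

**Environments.** A *candidate* is a function $A:\mathsf{Val}\to\mathbb P$ together with a sort free of symbols $\delta_\alpha$, such that $\mathcal I(v)$ is defined and lies in that sort whenever $A(v)\ne\mathsf{bad}$.

An *environment* $\rho$ maps program variables to values, type variables to candidates, and refinement variables to elements of their sorts. We write $\rho e$ for the result of substituting its values into $e$. We write $\psi^\rho$ for the meaning of a refinement when each program variable $x$ is read as $\mathcal I(\rho x)$ and each $\delta_\alpha$ as the sort of $\rho(\alpha)$.

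**Potentials of values.** Define $[\![X]\!]_\rho:\mathsf{Val}\to\mathbb P$ by recursion on $X$:

$$
\begin{aligned}
[\![B]\!]_\rho(v)&=\mathsf{chk}(v\text{ is a literal of }B)\qquad(B=\mathsf{nat},\mathsf{bool},\mathsf{unit})\\
[\![B_1\times B_2]\!]_\rho(\mathsf{pair}(v_1,v_2))&=[\![B_1]\!]_\rho(v_1)+[\![B_2]\!]_\rho(v_2)\\
[\![D^\theta]\!]_\rho(v)&=F(\theta^\rho,v)\\
[\![m\cdot\alpha]\!]_\rho(v)&=m\cdot\rho(\alpha)(v)\\
[\![\{B\mid\psi\}]\!]_\rho(v)&=[\![B]\!]_\rho(v)+\mathsf{chk}(\psi^{\rho[\nu\mapsto v]})\\
[\![m\cdot(x:T_x\to T)]\!]_\rho(v)&=m\cdot\kappa(v)\\
[\![R^\phi]\!]_\rho(v)&=[\![R]\!]_\rho(v)+\phi^{\rho[\nu\mapsto v]}\\
[\![\forall\alpha.S]\!]_\rho(v)&=\sup\nolimits_A\,[\![S]\!]_{\rho[\alpha\mapsto A]}(v).
\end{aligned}
$$

The function $F$ depends on $D$ and $\rho$. It is defined by recursion on the value, with $s=\mathcal I(v_0)$:

$$F\big(t,C_j(v_0,\langle\vec v\rangle)\big)=[\![T_j]\!]_\rho(v_0)+\pi_j^\rho(s)(t)+\sum_{i=1}^{k_j}F\big(\lhd_{j,i}^\rho(s)(t),v_i\big).\tag{3}$$

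At a product or datatype, a value of any other shape has potential $\mathsf{bad}$.

The *price* $\kappa(v)$ is the least $r\in\mathbb N$ such that

$$\{r+[\![T_x]\!]_\rho(u)\}\ \ \mathsf{app}(v,u)\ \ \{[\![T]\!]_{\rho[x\mapsto u]}\}\quad\text{for all }u\text{ with }[\![T_x]\!]_\rho(u)\text{ finite}.\tag{4}$$

If there is no such $r$, the price is $\infty$. A price is never $\mathsf{bad}$.

**Potentials of contexts.** The amount $[\![\Gamma]\!]_\rho$ is a sum over the entries of $\Gamma$. A binding $x:S$ contributes $[\![S]\!]_\rho(\rho x)$, a path constraint contributes $\mathsf{chk}(\psi^\rho)$, and a free potential contributes $\phi^\rho$. Other entries contribute $0$. We say that $\rho$ *satisfies* $\Gamma$ if $[\![\Gamma]\!]_\rho\ne\mathsf{bad}$.

All sums in these definitions are read from left to right and stop at the first $\mathsf{bad}$. Part (a) of the next lemma then ensures that refinements are evaluated only on well-sorted arguments.

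**Lemma 3.2 (Refinements).**

- **(a)** If $[\![B]\!]_\rho(v)\neq\mathsf{bad}$, then $\mathcal I(v)$ lies in the sort of $B$ under $\rho$. Hence $[\![U]\!]_\rho$, with the sort of $U$, is a candidate.
- **(b)** $[\![X]\!]_\rho$ depends only on the free variables of $X$. For well-sorted $\mathcal I(a)$, we have $\mathcal I(a)^\rho=\mathcal I(\rho a)$ and $[\![[\mathcal I(a)/x]T]\!]_\rho=[\![T]\!]_{\rho[x\mapsto\rho a]}$.
- **(c)** If $\rho$ satisfies $\Gamma$ and $\Gamma\models\psi$, then $\psi^\rho$ holds.

*Proof.* Part (a) follows along the recursion that defines $[\![B]\!]_\rho$. Literals and pairs are immediate, type variables use the definition of a candidate, and constructors use the sort of their measure.

In (b), the first equation follows by induction on $a$, using C2. The other claims hold because the clauses consult $\rho$ only to look up type variables and to evaluate refinements.

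In (c), part (a) shows that $\rho$ induces a well-sorted assignment. Each hypothesis in the definition of validity occurs as a check in $[\![\Gamma]\!]_\rho$, so it is true. ∎

**Lemma 3.3 (Arithmetic of types).** Let $\rho$ satisfy $\Gamma$, and let $X$ be well formed in $\Gamma$.

- **(a)** If $\Gamma\vdash X<:X'$, then $[\![X]\!]_\rho\ge[\![X']\!]_\rho$.
- **(b)** If $\Gamma\vdash X\curlyvee X_1\mid X_2$, then $[\![X]\!]_\rho=[\![X_1]\!]_\rho+[\![X_2]\!]_\rho$.
- **(c)** If $\ell\times X$ is defined, then $[\![\ell\times X]\!]_\rho=\ell\cdot[\![X]\!]_\rho$.

Moreover, the following holds for every environment $\rho$ for $\Gamma$.

- **(d)** If $\Gamma\curlyvee\Gamma_1\mid\Gamma_2$, then $[\![\Gamma]\!]_\rho=[\![\Gamma_1]\!]_\rho+[\![\Gamma_2]\!]_\rho$. If $\ell\ge1$ and $\ell\times\Gamma$ is defined, then $[\![\ell\times\Gamma]\!]_\rho=\ell\cdot[\![\Gamma]\!]_\rho$.

*Proof.* We prove each of (a)–(c) by induction along its column of Figure 1, for all $\Gamma$ and $\rho$. By (2), all three relations are preserved by sums, so we may compare the clauses one summand at a time.

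*Literal types and products.* The former are checks, and the latter follow by induction. Here and at datatypes, a value of the wrong shape makes both sides $\mathsf{bad}$.

*Type variables, and arrows in (b) and (c).* The types involved denote multiples of one function. Apply monotonicity and (2).

*Subset and annotated types.* Let $Y$ be the underlying $B$ or $R$, to which the induction hypothesis applies. If $[\![Y]\!]_\rho(v)=\mathsf{bad}$, then (a) is trivial and both sides of (b) and (c) are $\mathsf{bad}$. Otherwise $\rho[\nu\mapsto v]$ satisfies $\Gamma,\nu:Y$. The additional summand is then handled by the validity premise and Lemma 3.2(c), by C3, or by the invariance of checks under doubling and multiplication.

*Datatypes.* Let $F',F_1,F_2$ be the functions (3) of the related types. We show, respectively,

$$F(t,v)\ge F'(t',v),\qquad F(t,v)=F_1(t_1,v)+F_2(t_2,v),\qquad F'(\ell t,v)=\ell\,F(t,v),$$

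for all annotations such that $t'\sqsubseteq t$, or $t=t_1\oplus t_2$, or $\ell t$ exists. We use an inner induction on $v=C_j(v_0,\langle\vec v\rangle)$.

The outer induction hypothesis handles the first summand of (3). If $[\![T_j]\!]_\rho(v_0)=\mathsf{bad}$, we finish as above. Otherwise $\rho[y\mapsto v_0]$ satisfies $\Gamma,y:T_j$. By (D), each map $h$ among $\pi_j^\rho(s)$ and $\lhd^\rho_{j,i}(s)$ then preserves $\sqsubseteq$ and $\oplus$.

Each $h$ also satisfies $h(\ell t)=\ell\,h(t)$. This is trivial for $\ell=1$. For other $\ell$, the sort of $t$ has pointwise addition and $h$ is additive. Then $h(0)=h(0)+h(0)$ gives $h(0)=0$, and the claim follows for finite $\ell$. For $\ell=\infty$, the product $\ell t$ exists only when $t=0$.

These properties of $h$ settle the second summand of (3), and they let us apply the inner induction hypothesis to each child.

*Arrows in (a).* Suppose $r$ satisfies (4) for the subtype, and let $[\![T_x']\!]_\rho(u)$ be finite. By induction, $[\![T_x]\!]_\rho(u)\le[\![T_x']\!]_\rho(u)$. Since $\rho[x\mapsto u]$ satisfies $\Gamma,x:T_x'$, induction also gives $[\![T']\!]_{\rho[x\mapsto u]}\le[\![T]\!]_{\rho[x\mapsto u]}$. By (H2), $r$ satisfies (4) for the supertype. Thus $\kappa'\le\kappa$, and so $m'\kappa'\le m\kappa$.

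*Schemas in (b).* By induction, each $[\![S]\!]_{\rho[\alpha\mapsto A]}(v)$ equals its own double, so it lies in $\{0,\infty,\mathsf{bad}\}$. The supremum lies in this set too, and therefore equals its own double.

For (d), use induction on the length of $\Gamma$. If the entries before the last sum to $\mathsf{bad}$, both sides are $\mathsf{bad}$. Otherwise treat a final binding by (b) or (c), and a final free potential by Lemma 3.2(c) or C3. Every entry that is copied unchanged, including a well-formed schema, contributes $0$, $\infty$, or $\mathsf{bad}$. These amounts are fixed by doubling and by every $\ell\ge1$. ∎

**Lemma 3.4 (Instantiation).** Let $\rho$ satisfy $\Gamma$, let $U$ and $\forall\alpha.S$ be well formed in $\Gamma$, and let $A=[\![U]\!]_\rho$. If $[U/\alpha]S$ is defined, then

$$[\![[U/\alpha]S]\!]_\rho=[\![S]\!]_{\rho[\alpha\mapsto A]}.$$

*Proof.* Use induction on $S$ and its components, allowing $\rho$ to be extended by the variables bound inside $S$. These do not occur in $U$. Refinements mean the same on both sides, because both read $\delta_\alpha$ as the sort of $U$.

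The case $m\cdot\alpha$ is Lemma 3.3(c) for $U$. The equations (1) only regroup summands, since $\mathsf{chk}$ turns conjunctions into sums and $\mathcal I(\mathsf{pair}(v_1,v_2)).i=\mathcal I(v_i)$. In every other case, both sides apply the same clause to components that agree by induction. ∎

### 3.5 Soundness

The next lemma is our only induction on typing derivations.

**Lemma 3.5 (Fundamental lemma).** Let $g=[\![\Gamma]\!]_\rho$ be finite.

1. If $\Gamma\vdash a:B$, then $[\![B]\!]_\rho(\rho a)\le g$.
2. If $\Gamma\vdash e::S$, then $\{g\}\ \rho e\ \{[\![S]\!]_\rho\}$.

*Proof.* We use simultaneous induction on the derivations, for all $\rho$. Names follow Figure 2, and $g$ is the potential of the conclusion's context. When a rule splits $\Gamma$, put $g_i=[\![\Gamma_i]\!]_\rho$. Lemma 3.3(d) gives $[\![\Gamma]\!]_\rho=g_1+g_2$, so both are finite.

For an atom or value $e$, (H1) turns claim 2 into $[\![S]\!]_\rho(\rho e)\le g$. We use Lemma 3.2(b) silently. In particular, the type in a conclusion does not depend on variables bound only in a premise.

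*Atom-Var, T-Var, Atom-Lit, Atom-Pair.* The potential of a variable is a summand of $g$, and that of a literal is $0$. The potential of a pair is at most $g_1+g_2$ by induction.

*Atom-ConsD.* In (3), the content contributes at most $g_1$ and the children at most $g_2$, by induction. The remaining summand is the free potential appended to $\Gamma$.

*T-SimpAtom.* The added check is $\mathcal I(\rho a)=\mathcal I(a)^\rho$, which holds.

*T-Imp.* By Lemma 3.2(c), $g$ cannot be finite.

*T-Tick-P, T-Tick-N.* In both rules $c\le g$, and the premise's context has potential $g-c$. Apply the induction hypothesis and (H3).

*T-Cond.* By induction, $[\![\mathsf{bool}]\!]_\rho(\rho a)$ is finite, so $\rho a$ is a Boolean. The path constraint of the selected branch holds, so that branch's context has potential $g$. Apply the induction hypothesis and (H3).

*T-MatP, T-MatD.* By induction, $\rho a$ has potential at most $g_1$. It is therefore a pair, or a constructor value of $D$, and the match contracts to a branch. Extend $\rho$ by binding the pattern variables to the components of $\rho a$. The new path constraint holds. By the product clause or (3), the other new entries sum to exactly the potential of $\rho a$. The branch's context thus has potential at most $g_2+g_1$. Apply the induction hypothesis, (H2), and (H3).

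*T-Let.* Put $Q=[\![S]\!]_\rho+g_2$. The first premise and (H2) give $\{g\}\,\rho e_1\,\{Q\}$. Since $Q(v)=[\![\Gamma_2,x:S]\!]_{\rho[x\mapsto v]}$, the second premise gives the other hypothesis of (H4).

*T-App, T-App-SimpAtom.* Let $w$ and $u$ be the function and the argument after applying $\rho$. By induction, $\kappa(w)\le g_1$, and $u$ has potential at most $g_2$ at the argument type. Then (4) and (H2) give

$$\{g\}\ \mathsf{app}(w,u)\ \{[\![T]\!]_{\rho[x\mapsto u]}\}.$$

In both rules, this postcondition is the potential function of the conclusion's type.

*T-Abs, T-Abs-Lin.* Put $w=\rho(\lambda(x.e))$ and $h=[\![\Gamma]\!]_\rho$. The premise's context has potential $h+[\![T_x]\!]_\rho(u)$ under $\rho[x\mapsto u]$. If $h$ is finite, the induction hypothesis and (H3) therefore establish (4) with $r=h$, so $\kappa(w)\le h$.

In T-Abs, self-sharing gives $g=g+g$. Hence $h=g=0$ and $\infty\cdot\kappa(w)=0$. In T-Abs-Lin with $m=0$, we have $m\cdot\kappa(w)=0$. With $m\ge1$, Lemma 3.3(d) gives $g=mh$, so $h$ is finite and $m\cdot\kappa(w)\le g$.

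*T-Fix.* Self-sharing again gives $g=0$. Put $w_n=\rho(\mathsf{fix}^n(f.x.e))$. We show $[\![S]\!]_\rho(w_n)=0$ by induction on $n$. Fix candidates $\vec A$, let $\sigma=\rho[\vec\alpha\mapsto\vec A]$, and let $r=[\![T_x]\!]_\sigma(u)$ be finite. It suffices to prove

$$\{r\}\ \mathsf{app}(w_n,u)\ \{[\![T]\!]_{\sigma[x\mapsto u]}\},$$

since then $w_n$ has price $0$ for every $\vec A$. For $n=0$ the application never halts, so the triple holds. For $n>0$, the inner induction hypothesis shows that $\Gamma,f:S,\vec\alpha,x:T_x$ has potential $0+0+r$ under $\sigma[f\mapsto w_{n-1},x\mapsto u]$. Apply the outer induction hypothesis and (H3).

*S-Gen.* By induction, $[\![S]\!]_{\rho[\alpha\mapsto A]}(\rho v)\le g$ for every $A$. Take the supremum.

*S-Inst, S-Subtype.* By Lemma 3.4 or Lemma 3.3(a), the new postcondition is at most the old one. Apply (H2).

*S-Transfer.* Regrouping summands gives $[\![\Gamma]\!]_\rho=[\![\,|\Gamma|\,]\!]_\rho+\Phi(\Gamma)^\rho$, and likewise for $\Gamma'$. By the premises and Lemma 3.2(c), $[\![\Gamma']\!]_\rho=g$. Apply the induction hypothesis.

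*S-Relax.* Apply the induction hypothesis and (H2) with $c=(\phi')^\rho$. ∎

It remains to compare our potentials with Figure 3 and to remove the labels.

**Lemma 3.6 (Consistency).** If $S$ is closed and $[\![S]\!]_\emptyset(v)\le p$ for some $p\in\mathbb N$, then $v$ is consistent with $p\vdash v::S$.

*Proof.* For a quantified $S$ we have $\Phi(v:S)=0$. Otherwise $\Phi(v:S)$ is $[\![S]\!]_\emptyset(v)$ with the checks and any term $m\cdot\kappa(v)$ dropped. In both cases $\Phi(v:S)\le p$.

For $\Psi$, let $\rho_V$ map each $\alpha$ to the candidate $[\![V(\alpha)]\!]_\emptyset$. We claim that $[\![X]\!]_{\rho_V}(v)\neq\mathsf{bad}$ implies $\Psi_V(v:X)$.

If $X$ is closed and unquantified, every condition in $\Psi_V(v:X)$ occurs as a check in the potential, so the claim holds. If $X$ is unquantified but has type variables, each further condition $\Psi_V(u:V(\alpha))$ corresponds to a summand $m\cdot[\![V(\alpha)]\!]_\emptyset(u)$. Since $m\cdot\mathsf{bad}=\mathsf{bad}$ for all $m$, the closed case applies to it. Finally, use induction on the number of quantifiers: for each closed $U$, the supremum includes the candidate $[\![U]\!]_\emptyset$.

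Taking $V=\emptyset$ completes the proof. ∎

**Theorem 3.7 (Soundness).** In the core calculus of [1], read with conventions C1–C3, let $q\vdash e::S$ and $p\ge q$. Then one of the following holds:

- $\langle e,p\rangle\mapsto^*\langle v,p'\rangle$ for some value $v$ consistent with $p'\vdash v::S$;
- for every $n$, there is a configuration $\langle e',p'\rangle$ with $\langle e,p\rangle\mapsto^n\langle e',p'\rangle$.

*Proof.* Suppose the second alternative fails. Then the run halts after some number $n$ of steps, in a configuration $\langle e',p'\rangle$. Label every $\mathsf{fix}$ in $e$ with $n+1$.

While all its labels are positive, a labelled configuration steps exactly when its erasure does, and the successors again agree up to erasure. Each step lowers the least label by at most one. So after $n$ steps the labelled run reaches a configuration $\langle e'',p'\rangle$ that has only positive labels and erases to $\langle e',p'\rangle$. This configuration is halted.

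Apply Lemma 3.5 to the labelled program, with the empty environment and surplus $d=p-q$. It shows that $e''$ is a value with $[\![S]\!]_\emptyset(e'')\le p'$. Hence $e'$ is a value. Since consistency ignores labels, Lemma 3.6 shows that $e'$ is consistent with $p'\vdash e'::S$. ∎

## 4 Discussion and Limitations

The table compares our proof with the soundness appendix of [1].

| Task | Original proof | This proof |
|---|---|---|
| Substitute a value | Mutually dependent substitution results for the two typing judgments, with eight auxiliary statements | Extend the environment |
| Share a value | Split its potential and its typing derivation | Add two amounts |
| Capture potential in a closure | Transform the derivations of captured values | Bound the price by the potential of the context |
| Follow a run | Progress and preservation | Lemma 3.5 and erasure of labels |

The original proof has more than a dozen inductions on typing derivations, and ours has one. In exchange we need the definitions of Section 3.4, but none of them mentions typability. Recursion on types suffices to define them because datatypes contain only scalar data.

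We prove the soundness theorem, but not the preservation lemma that [1] uses on the way to it. Our argument does not show that intermediate expressions are typable, and the theorem does not assert this. Like the formal development in [1], our proof concerns the core calculus and does not cover the additional features of the implementation. It has not been machine-checked.

## 5 Related Work

The potential method was described by Tarjan [3], and Hofmann and Jost [4] introduced AARA. The calculus, Theorem 3.7, and the datatype potential (3) are due to Knoth et al. [1], who extend the type system $\mathrm{Re}^2$ [2]. They also prove counterparts of Lemma 3.3(a) and (b) for well-typed values, and our datatype case follows the same calculation. Both papers use the syntactic method of Wright and Felleisen [16], as do Xu and Wang [15] for a non-affine dependent system. We know of no earlier proof of Theorem 3.7 other than the original.

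The ingredients of our proof have precedents. Hofmann [5] defines the size of a function as the least constant by which it can increase the size of its argument, and our price is the analogue for costs. Carbonneaux et al. [6] merge assertions with potentials by treating falsity as an infinite amount. Quantifying over the surplus $d$ builds the frame rule into the triples, as in models of separation logic [9]. Labelled fixed points come from proofs of compactness, or unwinding [7, 8]. Quantification over candidates is Girard's method [18]. Timany et al. [17] give a general account of proving type soundness semantically. Our contribution is to combine these ideas so that one potential function handles the refinements, multiplicities, and polymorphism of [1].

The closest recent work in method is that of Chen and Wang [10]. They interpret types as sets of value–resource pairs and justify recursion by finite unfoldings. Their main system also proves lower bounds, but it has constant annotations, nonnegative costs, and closures that capture no potential. It has no refinements or polymorphism.

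Rajani et al. [11] and Grosen et al. [12] prove other amortized type systems sound with step-indexed logical relations. Binder et al. [13] give categorical models for a fragment of the former system, and Grodin et al. [14] build potential functions into the types of a dependent type theory. These works concern different calculi, and our proof uses none of their results.
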